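\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Egalitarian intergenerational transfers of income}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask whether transfers can equalize income along a doubly infinite sequence of generations, when income is stored without interest and nobody observes future incomes. We construct a single explicit rule under which the amounts that future generations receive converge almost surely to mean income, for every stationary ergodic income process with positive finite mean. It is a geometric rule whose shares are computed from the remote past. An unbounded past is indispensable: a rule without foresight that keeps debts bounded and uses finite records (or is point-wise continuous) leads, for some such process, to persistent waste or to recurrent destitution. A rule that keeps debts bounded, achieves this long-run equality and treats all dates alike exists, in ZF+DC, if and only if a Vitali set exists. For arbitrary bounded streams, an integral test characterizes the long-run guarantees that can be offered without foresight.
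\end{abstract}

\newpage

\section{Introduction}

Whether equity and efficiency can be reconciled among infinitely many generations is a classical question of welfare economics. Most answers concern rankings of utility streams. Diamond (1965) showed that no continuous Paretian ordering treats generations alike. Svensson (1980) obtained such an ordering without continuity, by means of the axiom of choice. Zame (2007) and Lauwers (2010), confirming a conjecture of Fleurbaey and Michel (2003), showed that none can be described explicitly.

Algaba, Moreno-Ternero, R\'emila and Solal (2026) propose a different framework. They index generations by the integers, so that there is no first generation, and they replace rankings by rules that reallocate income. They characterize the \emph{geometric} rules, in which each generation keeps a given share of what it holds and passes on the rest, and they observe that the classical conflict is absent from their analysis. Their streams are summable, however, so income per generation vanishes in the long run. This leaves open what transfers can do for equality in an economy that lasts.

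In this paper, we answer that question. We allow non-summable streams, and we suppose that incomes follow an unknown stationary ergodic process with positive finite mean. \emph{Long-run equality} asks that the amounts received by future generations converge almost surely to that mean, whatever the process. No higher common level is compatible with \emph{solvency}, which says that debts stay bounded. \emph{Independence} says that no allocation depends on later incomes. Our main theorem has three parts.

First, long-run equality can be attained with neither foresight nor borrowing. We give a formula for a rule that does so. It is a geometric rule whose shares are calibrated to the fluctuations of income in the remote past.

Second, the whole past is needed. Consider a solvent and independent rule in which each future generation consults only finitely many incomes, however fast these records grow. Then there is a process for which, with positive probability, the rule leaves a non-vanishing fraction of income unused, or gives vanishing amounts to an infinite sequence of generations. The same holds with point-wise continuity in place of finite records. Thus, the first part has no counterpart in a model with a first generation.

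Third, our rule counts time from a particular date, and we determine exactly what it takes to avoid this. In set theory with the axiom of dependent choices (ZF+DC), a solvent and translation invariant rule achieving long-run equality exists if and only if a Vitali set exists. The three classical themes of impossibility under continuity, existence by choice and non-constructibility therefore all arise for allocation rules.

We then dispense with stationarity. Let $m$ be the supremum of the constant levels that a bounded stream can sustain, and let $g$ be non-decreasing and left-continuous with $g(0)=0$. Some solvent and independent rule always gives distant generations at least $g(m)$, in the limit, if and only if $\int_0^\infty g(x)x^{-2}dx\leq 1$.

Our results relate to three other lines of research. The first concerns saving under income risk. For independent and identically distributed incomes with a known law, and with neither interest nor discounting, Schechtman (1976) obtained a policy under which consumption converges to mean income. Bewley (1977) has related results for stationary processes. We ask for one rule that serves all processes. The obstacle is that ergodic averages may converge arbitrarily slowly (Krengel, 1978). Hurwicz and Weinberger (1990) study a related obstacle to efficiency without foresight, in a deterministic model with production.

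The second concerns the limits to forecasting ergodic time series (Bailey, 1976; Ryabko, 1988; Gy\"orfi et al., 1999). From it we borrow the idea of defeating a procedure by adding ever rarer disturbances to a process. A transfer rule with long records, however, can detect a disturbance and insure against it. We therefore tune the frequency of each disturbance to the rule's response, and show that the rule either insures too often or is caught too often.

The third measures how much choice is needed for equitable orderings (e.g., Serafin, 2024; Dubey and Laguzzi, 2026). Those orderings are known to imply the existence of irregular sets, and some of them follow from a free ultrafilter. For allocation rules we obtain an exact equivalence, and the principle involved is one that a free ultrafilter does not supply.

\section{The model}

Generations are indexed by $\Z$, and $\N=\{0,1,\ldots\}$. A \textbf{stream of income} is an element $r$ of $X=\R_+^{\Z}$, which carries the product topology. An \textbf{allocation rule} is any function $\phi:X\to X$. It is \textbf{Borel} if it is Borel measurable. Let $\sigma$ be the shift, $(\sigma r)_i=r_{i+1}$. For $n\geq 1$, the average income and the net savings of generations $1,\ldots,n$ are
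\[
A_n(r)=\frac1n\sum_{i=1}^n r_i,\qquad S_n(r)=\sum_{i=1}^n\bigl(r_i-\phi_i(r)\bigr).
\]

An \textbf{environment} is a Borel probability on $X$ that is invariant and ergodic under $\sigma$, and whose mean income $\mu=\E r_0$ lies in $(0,\infty)$. By the ergodic theorem, $A_n(r)\to\mu$ almost surely. ``Almost surely'' means outside a Borel set of probability zero, so the expression makes sense for non-measurable rules too.

Our building blocks are the geometric rules of Algaba et al.\ (2026). We let transfers begin with generation $1$, so that the rules are defined on all of $X$.

\head{Geometric rules ($\phi^\lambda$)}: Let $\lambda_i\in[0,1]$ for each $i\geq1$. Set $w_1=r_1$ and $w_{i+1}=(1-\lambda_i)w_i+r_{i+1}$. Then $\phi^\lambda_i(r)=\lambda_iw_i$ for $i\geq 1$, and $\phi^\lambda_i(r)=r_i$ for $i\leq0$.

\medskip
Generation $i$ thus behaves as if its holdings $w_i$ had to be split among $1/\lambda_i$ generations. If this horizon is too short, a run of low incomes exhausts the holdings. If it is too long, income piles up unused. We let history determine the horizon.

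The \textbf{historical mean} of $r$ is $h(r)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T r_{-t}$. For $1\leq n\leq N$, let
\[
\omega_{n,N}(r)=\min\Bigl\{1,\ \max_{n\leq j,k\leq N}|A_j(r)-A_k(r)|\Bigr\}.
\]
If $0<h(r)<\infty$, let
\[
v_n(r)=\sup_{N\geq n}\ \limsup_{T\to\infty}\ \frac1T\sum_{t=1}^T\omega_{n,N}\Bigl(\frac{\sigma^{-t}r}{h(r)}\Bigr).
\]
Otherwise, let $v_n(r)=0$. This number records how much, historically, average income has kept moving after $n$ generations had already been averaged.

\head{Calibrated geometric rule ($\phi^*$)}: For each $r\in X$, $\phi^*(r)=\phi^{\lambda(r)}(r)$, where
\[
\frac1{\lambda_i(r)}=\sum_{n=1}^i\sqrt{v_n(r)+\frac1n}.
\]

Summable streams have $h(r)=0$. Hence, on the domain of Algaba et al.\ (2026), $\phi^*$ is simply one of their geometric rules.

\section{Axiomatic analysis}

\subsection{Axioms}

As aggregate income may be infinite, we express the resource constraint through a fund that each generation leaves to the next. The fund is never negative, and contains no gift from the infinitely remote past.

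\head{Feasibility}: For each $r\in X$, there is $s\in X$ such that $\liminf_{i\to-\infty}s_i=0$ and $s_i=s_{i-1}+r_i-\phi_i(r)$ for each $i\in\Z$.

\medskip
The fund $s$ is unique. For summable $r$, the axiom implies $\sum_i\phi_i(r)\leq\sum_ir_i$. Since $S_n(r)=s_n-s_0$, it also implies the next axiom, which permits borrowing.

\head{Solvency}: For each $r\in X$, $\inf_{n\geq1}S_n(r)>-\infty$.

\medskip
The following six axioms come from Algaba et al.\ (2026), and are only restated for our domain. The second is their \emph{independence of future income streams}.

\head{Scale invariance}: For each $r\in X$ and each $\alpha\geq0$, $\phi(\alpha r)=\alpha\phi(r)$.

\head{Independence}: If $r_j=r'_j$ for each $j\leq i$, then $\phi_i(r)=\phi_i(r')$.

\head{Translation invariance}: For each $r\in X$, $\phi(\sigma r)=\sigma\phi(r)$.

\head{Continuity}: If $\sum_i|r^n_i-r_i|\to0$, then $\sum_i|\phi_i(r^n)-\phi_i(r)|\to0$.

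\head{Point-wise continuity}: If $r^n_i\to r_i$ for each $i$, then $\phi_i(r^n)\to\phi_i(r)$ for each $i$.

\head{Consistency} (for feasible rules): Let $s$ be the fund at $r$. Let $r'$ be zero before $j$, equal to $s_{j-1}+r_j$ at $j$, and equal to $r$ after $j$. Then $\phi_i(r')=\phi_i(r)$ for each $i\geq j$.

\medskip
The next axiom says that the records of each future generation begin at some date. Later generations may have records that go further back.

\head{Finite hindsight}: For each $i\geq1$, there is $j\in\Z$ such that $\phi_i(r)=\phi_i(r')$ whenever $r_k=r'_k$ for each $k\geq j$.

\medskip
We end with a weak requirement of efficiency, a weak requirement of equity, and the ideal that implies both.

\head{Long-run balance}: In each environment, $S_n(r)/n\to0$ almost surely.

\head{No destitution}: In each environment, $\liminf_{i\to\infty}\phi_i(r)>0$ almost surely.

\head{Long-run equality}: In each environment, $\lim_{i\to\infty}\phi_i(r)=\mu$ almost surely.

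\medskip
Every solvent rule has $\limsup_n\frac1n\sum_{i=1}^n\phi_i(r)\leq\mu$ almost surely. So not even perfect foresight could deliver a limit above $\mu$.

\subsection{Preliminary results}

The calibrated rule retains most properties of geometric rules.

\begin{proposition}\label{p:basic}
The rule $\phi^*$ is Borel and satisfies feasibility, scale invariance, independence and continuity.
\end{proposition}

Next, a geometric rule equalizes a stream if its horizon grows slowly, yet outgrows the cumulative fluctuations of income.

\begin{proposition}\label{p:conv}
Let $1\leq B_1\leq B_2\leq\cdots$ satisfy $B_i\to\infty$ and $B_{i+1}-B_i\to0$, and let $\lambda_i=1/B_i$. If $r\in X$ and $\mu\geq0$ are such that $i(A_i(r)-\mu)/B_i\to0$, then $\phi^\lambda_i(r)\to\mu$.
\end{proposition}

A \textbf{Vitali set} is a subset of $[0,1)$ that meets each set $x+\Q$ in exactly one point. We write ZF+DC for Zermelo--Fraenkel set theory with the axiom of dependent choices, which suffices for the standard theory of Borel sets and for the ergodic theorem. Where ZF+DC is not mentioned, we assume the axiom of choice as usual. A Vitali set allows the starting date of a rule to be read off the stream.

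\begin{proposition}[ZF+DC]\label{p:calendar}
Suppose that a Vitali set exists. Let $\psi$ satisfy feasibility and independence, with $\psi_i(r)=r_i$ for all $r$ and all $i\leq0$. Then there is a rule $\widehat\psi$ satisfying feasibility, independence and translation invariance such that, for each $r\in X$, one of the following holds:
\begin{enumerate}
\item $r$ is periodic, and every generation receives the mean of $r$;
\item there is $t\in\Z$ such that $\widehat\psi_{t+i}(r)=\psi_i(\sigma^tr)$ for each $i\geq1$.
\end{enumerate}
\end{proposition}

These three propositions are proved in the appendix.

\subsection{The main result}

\begin{theorem}\label{t:main}
\leavevmode
\begin{enumerate}
\item The calibrated geometric rule is Borel and satisfies feasibility, scale invariance, independence, continuity and long-run equality.
\item No rule satisfies solvency, independence, long-run balance and no destitution together with either point-wise continuity or finite hindsight.
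\item In ZF+DC, the following are equivalent:
\begin{enumerate}
\item some rule satisfies solvency, translation invariance and long-run equality;
\item some rule satisfies feasibility, scale invariance, independence, translation invariance and long-run equality;
\item a Vitali set exists.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of statement 1]
By Proposition \ref{p:basic}, only long-run equality remains. Fix an environment with mean $\mu$, and let $\Omega_n(r)=\sup_{N\geq n}\omega_{n,N}(r/\mu)$. These variables lie in $[0,1]$ and are non-increasing in $n$. As $A_n\to\mu$ almost surely, they tend to zero almost surely. Hence
\[
b_n=\sqrt{\E\Omega_n+1/n}
\]
decreases to zero. By the ergodic theorem for $\sigma^{-1}$ and monotone convergence, almost surely $h(r)=\mu$ and, for all $n$,
\[
v_n(r)=\sup_{N\geq n}\E\,\omega_{n,N}(r/\mu)=\E\Omega_n.
\]
Thus, almost surely, $1/\lambda_i(r)=B_i$ for all $i$, where $B_i=b_1+\cdots+b_i$. Note that $B_i\geq ib_i\geq\sqrt i$ and $B_{i+1}-B_i\to0$.

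For $k\geq1$, let $n_k$ be the first $n$ with $b_n\leq2^{-k}$. Then $\E\sum_k2^k\Omega_{n_k}\leq\sum_k2^{-k}<\infty$, so $2^k\Omega_{n_k}\to0$ almost surely. If $n_k\leq n<n_{k+1}$, then $\Omega_n/b_n\leq2^{k+1}\Omega_{n_k}$. Therefore $\Omega_n/b_n\to0$ almost surely.

If $A_j(r)\to\mu$ and $\Omega_n(r)<1$, then $|A_n(r)-\mu|\leq\mu\Omega_n(r)$. So almost surely, for large $n$,
\[
\frac{n|A_n(r)-\mu|}{B_n}\leq\frac{\mu\,\Omega_n(r)}{b_n}\longrightarrow0.
\]
Proposition \ref{p:conv} gives $\phi_i^*(r)\to\mu$.
\end{proof}

\begin{proof}[Proof of statement 2]
Let $\phi$ satisfy solvency, independence, long-run balance, and either point-wise continuity or finite hindsight. In the latter case, each $\phi_i$ with $i\geq1$ depends on finitely many incomes. In both cases, then, each $S_t$ is continuous on the compact set $Y=\{0,1\}^\Z$. We build an environment on $Y$ in which no destitution fails.

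\head{Step 1. Droughts.} Let $U^j_t$, for $j\geq1$ and $t\in\Z$, be independent and uniform on $[0,1]$. In Step 3 we shall choose integers $n_j\geq1$ and numbers $\pi_j\in[0,1]$. Given them, set
\[
k_j=\lfloor\pi_1+\cdots+\pi_{j-1}\rfloor,\qquad\eta_j=2^{-k_j-5},\qquad\ell_j=\eta_jn_j,
\]
where $\ell_j$ will be an integer. The $\pi_j$ that share a value of $k_j$ add up to at most $2$. Hence, whatever our choices,
\begin{equation}\label{e:cost}
\sum_j\eta_j\pi_j\leq\sum_{k\geq0}2\cdot2^{-k-5}=\frac18.
\end{equation}

Let $\xi^j_t=1$ if $U^j_t<\pi_j/n_j$, and $\xi_t^j=0$ otherwise. When $\xi^j_t=1$, a \emph{drought of type $j$} hits generations $t+1,\ldots,t+\ell_j$. For $W\in\N$, the probability that droughts of type $j$ hit some generation in $[-W,W]$ is at most
\begin{equation}\label{e:hit}
(\ell_j+2W)\frac{\pi_j}{n_j}\leq\eta_j\pi_j+\frac{2W}{n_j}.
\end{equation}

For $J\in\N\cup\{\infty\}$, let $r^{(J)}$ give income $0$ to the generations hit by a drought of some type $j\leq J$, and income $1$ to all others. This stream is a measurable, shift-commuting function of an independent and identically distributed sequence, so its law is invariant and ergodic. By (\ref{e:cost}) and (\ref{e:hit}), its mean is at least $7/8$. Its law is thus an environment.

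\head{Step 2. Exposure.} Fix a continuous $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $n\geq1$ and $\eta>0$, let
\[
F_{n,\eta}(r)=\frac1n\sum_{t=n+1}^{2n}\chi\Bigl(\frac{S_t(r)}{\eta^2n}\Bigr).
\]
This is a continuous function from $Y$ to $[0,1]$. It measures how often savings are too small to cope with a drought of length $\eta n$. By long-run balance and dominated convergence,
\begin{equation}\label{e:exposed}
\lim_{n\to\infty}\E F_{n,\eta}=1\quad\text{for each $\eta>0$ and each environment on $Y$.}
\end{equation}

\head{Step 3. The parameters.} We choose $n_j$, $\pi_j$ and an integer $W_j$ recursively, starting from $W_0=1$. At stage $j$, both $\eta_j$ and $r^{(j-1)}$ are already determined. By (\ref{e:exposed}), there is a multiple $n_j$ of $1/\eta_j$ such that, writing $F_j=F_{n_j,\eta_j}$,
\[
n_j\geq2^{j+5}W_{j-1},\qquad\ell_j\geq j,\qquad\E F_j(r^{(j-1)})>\tfrac12.
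\]

Consider $\E F_j(r^{(j)})$ as a function of $\pi_j\in[0,1]$. It is continuous. Indeed, at any given $\pi_j$, almost surely no $U^j_t$ equals $\pi_j/n_j$. Each coordinate of $r^{(j)}$ is then locally constant in $\pi_j$, and dominated convergence applies. The function exceeds $1/2$ at $0$. If it is at least $1/2$ at $1$, set $\pi_j=1$. Otherwise, choose $\pi_j\in(0,1)$ at which it equals $1/2$.

Finally, by uniform continuity, choose $W_j\geq W_{j-1}$ such that $F_j$ differs by at most $1/16$ between elements of $Y$ that agree on $[-W_j,W_j]$.

From now on, $r=r^{(\infty)}$. By (\ref{e:cost}) and (\ref{e:hit}), $r$ and $r^{(j)}$ disagree on $[-W_j,W_j]$ with probability at most $\frac18+\sum_{l>j}2^{-l-4}\leq\frac3{16}$. Hence $|\E F_j(r)-\E F_j(r^{(j)})|\leq1/4$, and so
\begin{equation}\label{e:two}
\E F_j(r)\geq\tfrac14\ \text{ for all $j$},\qquad\E F_j(r)\leq\tfrac34\ \text{ whenever }\pi_j<1.
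\end{equation}

\head{Step 4. The series $\sum_j\pi_j$ diverges.} Otherwise, for all large $j$, $\eta_j$ would be constant and $\pi_j<1$. As $n_j\to\infty$, the second part of (\ref{e:two}) would contradict (\ref{e:exposed}). It follows that $\eta_j\to0$.

\head{Step 5. Destitution.} We use a second-moment argument in the manner of Kochen and Stone (1964). Let
\[
M_j=\sum_{t=n_j+1}^{2n_j}\xi^j_t,\qquad N_j=\sum_{t=n_j+1}^{2n_j}\xi^j_t\,\chi\Bigl(\frac{S_t(r)}{\eta_j^2n_j}\Bigr).
\]
By the independence axiom, $S_t(r)$ depends only on incomes up to $t$, and hence only on the variables $U^l_u$ with $u<t$. It is therefore stochastically independent of $\xi^j_t$, and $\E N_j=\pi_j\E F_j(r)\geq\pi_j/4$. Moreover, $0\leq N_j\leq M_j$, and the $M_j$ are independent, with mean $\pi_j$ and variance at most $\pi_j$. Let $\Pi_J=\sum_{j\leq J}\pi_j$ and $Z_J=\sum_{j\leq J}N_j/\Pi_J$. Then
\[
\E Z_J\geq\tfrac14,\qquad\E Z_J^2\leq1+1/\Pi_J.
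\]
Suppose that, almost surely, only finitely many $N_j$ are positive. By Step 4, $Z_J\to0$ almost surely. As the second moments are bounded, $\E Z_J\to0$, a contradiction.

Thus, with positive probability, $N_j>0$ for infinitely many $j$. Fix such a realization. By solvency, there is $K$ with $S_n(r)\geq-K$ for all $n$. Whenever $N_j>0$, there is $t>n_j$ such that $S_t(r)<2\eta_j\ell_j$ and $r_{t+1}=\cdots=r_{t+\ell_j}=0$. Then
\[
\frac1{\ell_j}\sum_{i=t+1}^{t+\ell_j}\phi_i(r)=\frac{S_t(r)-S_{t+\ell_j}(r)}{\ell_j}\leq2\eta_j+\frac K{\ell_j}.
\]
The right-hand side tends to zero, so $\liminf_{i\to\infty}\phi_i(r)=0$.
\end{proof}

For the last statement we need a known result. An equivalence relation on a standard Borel space is \emph{hyperfinite} if it is the orbit relation of a Borel bijection or, equivalently, the union of an increasing sequence of Borel equivalence relations with finite classes. Such a relation is \emph{smooth} if some Borel set meets each class exactly once. Dougherty et al.\ (1994) prove that, if $E$ and $E'$ are hyperfinite and not smooth, then there is a Borel injection $f$ such that $xEy$ if and only if $f(x)E'f(y)$. This theorem about Borel sets needs no choice beyond DC.

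\begin{proof}[Proof of statement 3]
Clearly, (b) implies (a).

\head{(c) implies (b).} Apply Proposition \ref{p:calendar} to $\psi=\phi^*$, and fix an environment. The proof of statement 1 is valid in ZF+DC. By that statement and the invariance of the environment, almost surely $\phi^*_i(\sigma^tr)\to\mu$ for all $t\in\Z$ simultaneously. Also $A_n(r)\to\mu$ almost surely, in which case a periodic $r$ has mean $\mu$. So $\widehat\psi$ satisfies long-run equality.

To obtain scale invariance, set $\phi(r)=h(r)\widehat\psi(r/h(r))$ if $0<h(r)<\infty$, and $\phi(r)=r$ otherwise. The function $h$ is positively homogeneous and shift invariant, and it takes the same value at streams that agree up to some date. Hence $\phi$ is scale invariant, and inherits feasibility, translation invariance and independence. In each environment, $h(r)=\mu$ almost surely, and the law of $r/\mu$ is an environment with mean $1$. So $\phi$ also inherits long-run equality.

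\head{(a) implies (c).} Let $\phi$ be as in (a), and let incomes be independent and equal to $0$ or $1$ with probability $1/2$. There is a Borel set $Y_0\subseteq Y$ of probability one on which
\[
\lim_{i\to\infty}\phi_i(r)=\tfrac12\qquad\text{and}\qquad\inf_{n\geq1}\sum_{i=1}^n\bigl(r_i-\tfrac12\bigr)=-\infty.
\]
Intersecting its translates, we may assume that $Y_0$ is shift invariant.

Let $r\in Y_0$. By solvency, some generation receives less than $1/2$. Let $k$ be the least positive integer for which $\{i\in\Z:\phi_i(r)<\frac12-\frac1k\}$ is non-empty. This set is bounded above, and we call its maximum $\theta(r)$. By translation invariance,
\begin{equation}\label{e:theta}
\theta(\sigma r)=\theta(r)-1.
\end{equation}
So $\theta$ is injective on each orbit, and $Y_0$ contains no periodic stream.

The orbit relation of $\sigma$ on $Y_0$ is hyperfinite. It is not smooth, since the translates of a Borel set meeting each orbit once would partition $Y_0$ into a countable infinity of sets of equal probability. The relation $x-y\in\Q$ on $[0,1)$ is the increasing union of the relations $n!(x-y)\in\Z$, so it is hyperfinite. It is not smooth, as no Vitali set is Borel. The theorem just quoted gives an injection $f:[0,1)\to Y_0$ that maps each rational class into one orbit. Then $\theta\circ f$ is injective on each rational class. Select from each class the point whose value under $\theta\circ f$ comes first in the list $0,1,-1,2,-2,\ldots$ The selected points form a Vitali set.
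\end{proof}

A rule for a model that begins with generation $1$ can be seen as a rule on $X$ that ignores earlier incomes. Such a rule has finite hindsight, so statement 2 covers it, without any continuity assumption. Statement 2 also explains why consistency is the one axiom in the main theorem of Algaba et al.\ (2026) that the calibrated rule gives up.

\begin{corollary}\label{c:cons}
No rule satisfies feasibility, scale invariance, independence, consistency, long-run balance and no destitution.
\end{corollary}

\begin{proof}
Suppose $\phi$ does. As in Algaba et al.\ (2026), let $\lambda_i=\phi_i(e^i)$, where $e^i$ has one unit of income at $i$ and none elsewhere. By feasibility, $\lambda_i\in[0,1]$. Consistency, independence and scale invariance give $\phi_i(r)=\lambda_i(s_{i-1}+r_i)$. Hence $\phi_i(r)=\phi^\lambda_i(r)+s_0\phi_i^\lambda(e^1)$ for $i\geq1$. The last term is summable, so $\phi^\lambda$ also satisfies long-run balance and no destitution. But $\phi^\lambda$ satisfies solvency, independence and finite hindsight, contrary to statement 2.
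\end{proof}

Statement 3 allows us to compare allocating with ranking.

\begin{corollary}\label{c:ultra}
No Borel rule satisfies solvency, translation invariance and long-run equality. Moreover, if an inaccessible cardinal is consistent, then it is consistent with ZF+DC that no rule satisfies these three axioms, although $\R^\N$ has a complete, transitive, strongly Paretian and finitely anonymous ranking.
\end{corollary}

\begin{proof}
For a Borel rule, $\theta$ would be Borel. By (\ref{e:theta}), $\{\theta=0\}$ would be a Borel set meeting each orbit in $Y_0$ once, which we have ruled out. For the second claim, there is a model of ZF+DC with a free ultrafilter on $\N$ and no Vitali set (Di Prisco and Todorcevic, 1998; see also Larson and Zapletal, 2020). In it, rank $x$ weakly above $y$ when $\{n:\sum_{i\leq n}(x_i-y_i)\geq0\}$ belongs to the ultrafilter, following Fleurbaey and Michel (2003). This ranking has the four properties, while statement 3 excludes the rule.
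\end{proof}

\section{Further insights}

Hindsight can replace foresight in Theorem \ref{t:main} because the future resembles the past. We now ask what can be promised on \emph{every} bounded stream. We first note that, for explicit rules without foresight, translation invariance already conflicts with our weakest equity axiom.

\begin{proposition}\label{p:borel}
Let $\phi$ be a Borel rule satisfying solvency, independence and translation invariance. Let incomes be independent and equal to $0$ or $c>0$ with probability $1/2$. Then, for each $\epsilon>0$, the future generations that receive less than $\epsilon$ have positive asymptotic frequency, almost surely.
\end{proposition}

The proof is in the appendix. For a bounded stream $r$, define the \textbf{sustainable level} $m(r)=\liminf_nA_n(r)$. It is the supremum of the constant amounts that all future generations could receive with bounded debts. A \textbf{guarantee} is a non-decreasing, left-continuous $g:\R_+\to\R_+$ with $g(0)=0$. A rule \textbf{secures} $g$ if, for each bounded $r\in X$,
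\[
\liminf_{i\to\infty}\phi_i(r)\geq g(m(r)).
\]

\begin{theorem}\label{t:test}
For each guarantee $g$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\displaystyle\int_0^\infty\frac{g(x)}{x^2}\,dx\leq1$;
\item[(b)] some Borel rule satisfying feasibility and independence secures $g$;
\item[(c)] some rule satisfying feasibility, independence and translation invariance secures $g$;
\item[(d)] some rule satisfying solvency and independence secures $g$.
\end{enumerate}
If $g$ is not identically zero, no rule as in (d) is scale invariant, and none is both Borel and translation invariant.
\end{theorem}

\begin{proof}
Each of (b) and (c) implies (d).

\head{(a) implies (b) and (c).} Let $\psi^g_i(r)=g(A_i(r))$ for $i\geq1$, and $\psi^g_i(r)=r_i$ for $i\leq0$. This rule is Borel and independent. It secures $g$, as $g$ is non-decreasing and left-continuous. With $R=r_1+\cdots+r_n$,
\[
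\sum_{i=1}^ng(A_i(r))\leq\sum_{i=1}^ng(R/i)\leq\int_0^\infty g(R/t)\,dt=R\int_0^\infty\frac{g(x)}{x^2}\,dx\leq R.
\]
So $\psi^g$ is feasible, which proves (b). For (c), apply Proposition \ref{p:calendar} to $\psi^g$. The resulting rule secures $g$, because $m(\sigma^tr)=m(r)$ and, for periodic streams, because $g(a)\leq a\int_a^\infty g(x)x^{-2}dx\leq a$ for each $a>0$.

\head{(d) implies (a).} Let $\phi$ be solvent and independent, and suppose that the integral exceeds $1$. Approximating $g$ from below, we find $0<x_1<\cdots<x_L$ and a step function $\gamma=\sum_l\Delta_l\mathbf{1}_{[x_l,\infty)}$, with $\Delta_l\geq0$, such that
\[
\gamma(x_l)<g(x_l)\ \text{ for each $l$},\qquad I:=\int_0^\infty\frac{\gamma(x)}{x^2}\,dx=\sum_l\frac{\Delta_l}{x_l}>1.
\]
Call generation $i\geq1$ \emph{underpaid} if $\phi_i(r)<\gamma(A_i(r))$. By independence, both this property and $S_i(r)$ depend only on incomes up to $i$. Fix $c>x_L$. We construct $r\in\{0,c\}^\Z$ in rounds, starting with $r_i=0$ for $i\leq0$.

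Suppose incomes are fixed up to generation $t$ when round $k$ begins. If all later incomes were $c$, there would be $n_0>t$ with $A_i\geq x_L$ for all $i\geq n_0$. For $n\geq n_0$, consider the continuation with income $c$ up to $n$ and income $0$ afterwards. Let $R=r_1+\cdots+r_n$ and $T=\lfloor R/x_1\rfloor\geq n$. For each $i\geq n_0$ we have $\gamma(A_i)=\gamma(R/i)$: both arguments are at least $x_L$ if $i\leq n$, and they coincide if $i>n$. If no generation in $[n_0,T]$ is underpaid, these generations together receive at least
\[
\sum_l\Delta_l\bigl(\lfloor R/x_l\rfloor-n_0+1\bigr)\geq IR-n_0\gamma(x_L),
\]
so that $S_T\leq(1-I)R+n_0\gamma(x_L)$. Choose $n$ so large that this bound is below $-k$. End the round at the first underpaid generation in $[n_0,T]$ or, if there is none, at $T$. Call this generation $i_k$, and fix the incomes up to $i_k$.

Let $r$ be the resulting stream. By solvency, $i_k$ is underpaid for all large $k$. Each round consists of incomes $c$ followed, possibly, by incomes $0$. So between $i_{k-1}$ and $i_k$ the average $A_i$ is lowest at one of the two ends, and $m(r)=\liminf_kA_{i_k}$. For large $k$ we have $\gamma(A_{i_k})>0$, so there is a largest index $l_k$ with $x_{l_k}\leq A_{i_k}$. Let $l=\liminf_kl_k$. Then $m(r)\geq x_l$ and, for infinitely many $k$,
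\[
\phi_{i_k}(r)<\gamma(x_l)<g(x_l)\leq g(m(r)).
\]
Thus $\phi$ does not secure $g$.

\head{The last claim.} Let $g(a)>0$. A scale invariant rule that secures $g$ also secures $x\mapsto xg(a)/a$, as one sees by rescaling a stream with $m(r)>0$ to have sustainable level $a$. This linear guarantee violates (a). For Borel and translation invariant rules, apply Proposition \ref{p:borel} with $c=2a$. Almost surely, $m(r)=a$ and $\liminf_i\phi_i(r)=0$.
\end{proof}

In particular, no positive fraction of the sustainable level can be secured by a solvent rule without foresight.\footnote{The integral in (a) also characterizes, in Dawid et al.\ (2011), how much of the running maximum of a gambler's capital can be insured.} When an upper bound on incomes is known, some geometric rules lie exactly on the frontier.

\begin{example}
Consider only streams with incomes in $[0,1]$. Fix $k>0$ and let $\lambda_i=k/(i+k)$. Then
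\[
\phi^\lambda_{i+1}(r)=\frac{i\,\phi_i^\lambda(r)+k\,r_{i+1}}{i+1+k}.
\]
So each future generation receives $k/(k+1)$ for as long as all incomes equal $1$. The weight of $r_j$ in $\phi_i^\lambda(r)$ increases with $j\in\{1,\ldots,i\}$. Hence, if $n=\lfloor iA_i(r)\rfloor\geq1$, generation $i$ receives at least what it would if generations $1,\ldots,n$ had income $1$ and later ones had none. By Bernoulli's inequality,
\[
\phi^\lambda_i(r)\geq\frac k{k+1}\prod_{j=n}^{i-1}\frac j{j+1+k}\geq\frac k{k+1}\Bigl(\frac ni\Bigr)^{k+1}.
\]
On these streams, $\phi^\lambda$ thus secures $g_k(x)=\frac k{k+1}\min\{x,1\}^{k+1}$, whose integral is exactly $1$. No solvent and independent rule improves on $g_k$ there. Indeed, a guarantee that is at least $g_k$ on $[0,1]$, and larger somewhere on it, has an integral above $1$ once it is made constant beyond $1$. By left-continuity, the proof above then applies with $x_L<c=1$.
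\end{example}

\section{Discussion}

We have shown that the choice between $\Z$ and $\N$ as the set of generations, to which Algaba et al.\ (2026) draw attention, decides whether equity and efficiency are compatible without foresight. With a first generation, no solvent rule avoids both waste and destitution in all stationary ergodic environments. With an unbounded past, one explicit rule attains equality at the highest possible level in all of them. Geometric transfers suffice for this, provided that their shares respond to history, which consistency forbids.

An unbounded past also makes impartiality demanding. The proof of statement 3 shows that a solvent rule achieving long-run equality singles out a generation in almost every coin-tossing stream, namely, the last one to fall noticeably short of the mean. A rule that uses the labels of generations can do this explicitly. A rule that ignores them has to select a date from the incomes alone, and this is as hard as selecting a Vitali set.

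Our analysis has limits. The equity axioms are asymptotic, and say nothing about any given generation. Income is stored one for one, and we make no claim about economies with interest or depreciation. Finally, for solvent and independent rules, long-run equality is compatible with continuity in the taxicab norm and incompatible with point-wise continuity. We have not settled the case of the sup-norm, the third notion in Algaba et al.\ (2026).

\section{Appendix}

\subsection{Proofs of the propositions}

\begin{proof}[Proof of Proposition \ref{p:basic}]
The rule is obtained from the coordinates by continuous operations and countable limits and suprema, on the Borel set $\{0<h<\infty\}$ and on its complement. So it is Borel. It is feasible, with $s_i=0$ for $i\leq0$ and $s_i=(1-\lambda_i(r))w_i$ for $i\geq1$. It is scale invariant because $\lambda(\alpha r)=\lambda(r)$ for $\alpha>0$ and each $\phi^\lambda$ is linear.

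Suppose that $r_i-r'_i\to0$ as $i\to-\infty$. Then $h(r)=h(r')$. Since
\[
|\omega_{n,N}(x)-\omega_{n,N}(x')|\leq2\max_{1\leq i\leq N}|x_i-x'_i|,
\]
we also have $v_n(r)=v_n(r')$ for all $n$. Hence $r$ and $r'$ have the same shares $\lambda$. This applies when they agree up to some date, and independence follows from that of $\phi^\lambda$. It also applies when the stream $z_i=|r_i-r'_i|$ is summable. As $\phi^\lambda$ is feasible and linear with non-negative coefficients,
\[
\sum_i|\phi_i^*(r)-\phi_i^*(r')|\leq\sum_i\phi_i^\lambda(z)\leq\sum_iz_i,
\]
as in Algaba et al.\ (2026, Proposition 2). This gives continuity.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:conv}]
Let $D_i=i(A_i(r)-\mu)$ and $u_i=w_i-\mu B_i-D_i$. From $w_{i+1}=w_i-w_i/B_i+r_{i+1}$ and $D_{i+1}=D_i+r_{i+1}-\mu$, we obtain
\[
u_{i+1}=\Bigl(1-\frac1{B_i}\Bigr)u_i-\frac{D_i}{B_i}-\mu(B_{i+1}-B_i).
\]
Let $\epsilon>0$. There is $i_0$ such that $|u_{i+1}|\leq(1-1/B_i)|u_i|+\epsilon$ for all $i\geq i_0$. As $(B_i)$ is non-decreasing, induction yields $|u_i|\leq|u_{i_0}|+\epsilon B_i$ for all $i\geq i_0$. Since $B_i\to\infty$ and $\epsilon$ is arbitrary, $u_i/B_i\to0$. Thus $\phi_i^\lambda(r)=\mu+(u_i+D_i)/B_i\to\mu$.
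\end{proof}

Proposition \ref{p:calendar} rests on a lemma, whose proof adapts the marker argument of Slaman and Steel (1988). Say that $r$ has a \emph{periodic past} if it agrees with a periodic stream up to some date. Let $X^\circ$ be the set of all other streams.

\begin{lemma}[ZF+DC]\label{l:date}
If a Vitali set exists, there is $\tau:X^\circ\to\Z$ such that $\tau(\sigma r)=\tau(r)-1$, and $\tau(r)=\tau(r')$ whenever $r$ and $r'$ agree up to some date.
\end{lemma}

\begin{proof}
Call two sequences in $\N^\N$ equivalent if they differ in finitely many terms. We first select a representative from each class. The map
\[
\iota(d)=\sum_{n\geq0}3^{-2^n(2d_n+1)}
\]
is injective, and its values at equivalent sequences differ by a rational. Given $d$, let $y$ be the element of the Vitali set in $\iota(d)+\Q$. Let $\bar d$ be the sequence equivalent to $d$ for which $\iota(\bar d)-y$ comes first in a fixed enumeration of $\Q$. Then $\bar d$ depends only on the class of $d$.

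Fix an injection $\kappa:\R_+^\N\to[0,1]$, which requires no choice. For $r\in X^\circ$, the numbers $z_i=\kappa(r_i,r_{i-1},\ldots)$ are pairwise distinct, as $r$ has no periodic past. Let $z^*=\liminf_{i\to-\infty}z_i$. For each $n\in\N$ we may then define
\[
t_n(r)=\max\{i\leq0:0<|z_i-z^*|<2^{-n}\}.
\]
This sequence is non-increasing, so $d_n=t_n(r)-t_{n+1}(r)$ defines an element $d$ of $\N^\N$. The integers
\[
t_n(r)+\bar d_0+\cdots+\bar d_{n-1}
\]
have increments $\bar d_n-d_n$, so they are eventually constant. Let $\tau(r)$ be their final value.

Each given $i$ satisfies $0<|z_i-z^*|<2^{-n}$ for only finitely many $n$. Hence, for all large $n$, $t_n(\sigma r)=t_n(r)-1$. Likewise, if $r'$ agrees with $r$ up to some date, then $t_n(r')=t_n(r)$ for all large $n$. In both cases the class of $d$, and so $\bar d$, is unchanged. The two properties of $\tau$ follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:calendar}]
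If $r\in X^\circ$, let $t=\tau(r)$ be given by Lemma \ref{l:date}, and set $\widehat\psi_i(r)=r_i$ for $i\leq t$. Otherwise, $r$ agrees up to some date with a unique periodic stream $q$, whose mean we call $\bar q$. Let $t\in\Z\cup\{\infty\}$ be the supremum of such dates, and set $\widehat\psi_i(r)=\bar q$ for $i\leq t$. In both cases, set
\[
\widehat\psi_i(r)=\psi_{i-t}(\sigma^tr)\quad\text{for }i>t.
\]
The first alternative of the proposition holds if $t=\infty$, and the second holds otherwise.

Replacing $r$ by $\sigma r$ lowers a finite $t$ by one, and leaves $\bar q$ and $\sigma^tr$ unchanged. This gives translation invariance.

Suppose that $r$ and $r'$ agree up to $i$. If one is in $X^\circ$, then both are, and they have the same $t$. Otherwise they have the same $q$, and either both have $t\geq i$ or both have the same $t<i$. In each case $\widehat\psi_i(r)=\widehat\psi_i(r')$, by the definition or by the independence of $\psi$.

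As for feasibility, if $r\in X^\circ$, take $s_i=0$ for $i\leq t$. Otherwise, the equation $s_i=s_{i-1}+q_i-\bar q$ has a periodic solution with minimum zero, and we take it for $i\leq t$. For $i>t$, let $s_i$ be $s_t$ plus the fund of $\psi$ at date $i-t$ for the stream $\sigma^tr$. The latter fund is non-negative, and it is zero at date $0$ because $\psi$ makes no earlier transfers. So $s$ has the required properties.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:borel}]
Let $r'$ be obtained from $r$ by setting the incomes of all generations $i\geq1$ to zero. By solvency, $\sum_{i\geq1}\phi_i(r')<\infty$ for every $r$. So there is $n\geq1$ such that $\phi_n(r')<\epsilon$ with positive probability. This event is stochastically independent of the event $r_1=\cdots=r_n=0$, which has probability $2^{-n}$. When both occur, the independence axiom gives $\phi_n(r)<\epsilon$. By translation invariance, $\phi_i(r)=\phi_0(\sigma^ir)$ for all $i$. Hence $\phi_0(r)<\epsilon$ with positive probability, and the ergodic theorem concludes.
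\end{proof}

\subsection{Logical independence of the axioms in statement 2 of Theorem \ref{t:main}}

Each rule below leaves the incomes of generations $i\leq0$ unchanged. It satisfies all the axioms of the statement other than those named.

\begin{itemize}
\item \emph{Solvency}: $\phi_i(r)=A_i(r)$ for $i\geq1$.
\item \emph{Independence}: for $i\geq1$,
\[
\phi_i(r)=\min_{i\leq n\leq i^2}\ \frac1n\sum_{\sqrt n\leq j\leq n}r_j.
\]
For each $n$, the generations in $[\sqrt n,n]$ together receive at most their own income. So $S_n(r)\geq0$ by induction. Moreover, $\phi_i(r)\to\mu$ whenever $A_n(r)\to\mu$.
\item \emph{Long-run balance}: the rule $\psi^g$ from the proof of Theorem \ref{t:test}, with $g(x)=\frac12\min\{x^2,1\}$.
\item \emph{No destitution}: the no-transfer rule, $\phi(r)=r$.
\item \emph{Point-wise continuity and finite hindsight}: the calibrated geometric rule.
\end{itemize}

\end{document}
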